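# Testable Learning of Monotone Single-Index Models via Threshold Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that competes with every monotone single-index model, under squared loss or any quantile loss, and certifies its own guarantee. On an arbitrary distribution it returns a predictor and a number $\varphi$ such that the loss is at most $O(\mathrm{opt})+2\varphi+\varepsilon$. If the features are within total variation distance $\eta$ of some log-concave distribution, then $\varphi\le O(\eta)+\varepsilon$. In particular, halfspaces with arbitrary bias have a tester-learner with error $O(\mathrm{opt})+\varepsilon$ that accepts every log-concave marginal. The previous polynomial-time bound was $\tilde O(\sqrt{\mathrm{opt}})+\varepsilon$, for the Gaussian marginal only.

## 1 Introduction

Single-index regression is the problem of predicting a label $y$ from features $x\in\mathbb R^d$ as well as the best function $\sigma(w\cdot x)$, where both the vector $w$ and the nondecreasing link $\sigma$ are unknown. When the labels are arbitrary, the usual goal is loss $O(\mathrm{opt})+\varepsilon$, with opt the loss of the best such function. There is strong evidence that an efficient learner needs an assumption on the features [3], and that it cannot reach $\mathrm{opt}+\varepsilon$ even for Gaussian features [9].

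However, an assumption such as Gaussianity or log-concavity cannot be checked with polynomially many examples. A user who sees a large loss cannot tell whether no model fits the data or the assumption has failed. Rubinfeld and Vasilyan [21] therefore proposed *tester-learners*. Such an algorithm may reject the data, must accept when the assumption holds, and must meet its guarantee whenever it accepts.

Polynomial-time tester-learners with error $O(\mathrm{opt})+\varepsilon$ are known for halfspaces through the origin [6, 13]. A bias term already causes difficulty. For general halfspaces, Diakonikolas, Kane, Liu and Zarifis [7] obtain $\tilde O(\sqrt{\mathrm{opt}})+\varepsilon$ under the Gaussian. They leave open both the constant-factor guarantee and the extension to log-concave marginals.

This paper answers both questions, in a stronger form:

1. The comparison class consists of all monotone single-index models, with no bound on $w$ and no continuity of $\sigma$;
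2. The loss may be the squared loss or any quantile loss, and the approximation factor does not depend on the quantile;
3. One algorithm accepts every log-concave marginal, and it tolerates corruption of the features at a cost linear in the corrupted fraction.

The algorithm grows one decision tree for each threshold on the label and averages the trees. At a node, a convex program either yields a useful cut or proves that no single-index model does much better there than a constant prediction. That proof uses only moments of order at most four, all computed from the sample. Log-concavity is needed only to show that the algorithm does not get stuck.

## 2 Basic Details

Let $D$ be a distribution on $\mathbb R^d\times[0,1]$. Let $\mathcal F$ be the class of functions $\sigma(w\cdot x)$ with $w\in\mathbb R^d$ and $\sigma:\mathbb R\to[0,1]$ nondecreasing. The loss $\ell(y,v)$ is either $(y-v)^2$ or the quantile loss
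$$q(y-v)_++(1-q)(v-y)_+,\qquad 0<q<1.$$
Write $L(f)=E_D\,\ell(y,f(x))$ and $\mathrm{opt}=\inf_{f\in\mathcal F}L(f)$.

**Definition 1** *(Distance to log-concavity)* $\eta(D)$ *is the infimum, over distributions $\pi$ with a log-concave density on $\mathbb R^d$, of the total variation distance between $\pi$ and the $x$-marginal of $D$.*

We write $I(\cdot)$ for an indicator, $E[g;A]$ for $E[gI(A)]$, and sd for standard deviation. Linear algebra and convex optimization to a prescribed additive error are treated as polynomial-time primitives.

### 2.1 Log-Concave Distributions

Log-concavity is preserved by affine maps, by marginals, and by conditioning on convex sets. If $x$ is isotropic and log-concave and $e$ is a unit vector, then $e\cdot x$ has density at most 1 and $\Pr(e\cdot x\le0)\ge\exp(-1)$. Also $\Pr(\|x\|>r\sqrt d)\le\exp(1-r)$ for $r>1$. These facts are in [20].

Let $\kappa\ge1$ be any number such that
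$$\operatorname{Var}(x^\top Mx)\le\kappa\|M\|_F^2\tag{1}$$
for all isotropic log-concave $x$ in $\mathbb R^d$ and all symmetric $M$. Klartag's bound on the Poincaré constant [15] gives $\kappa=O(\log d)$. A recent preprint of Letwin [19] proves (1) with $\kappa=8$, which makes all our approximation factors absolute constants. We keep the dependence on $\kappa$ visible. At the end of Section 4 we show that Gaussian marginals need neither result.

Suppose a distribution $\mu$ has nonsingular covariance. Let $z$ be $x$ in whitened coordinates, so that $E_\mu z=0$ and $E_\mu zz^\top$ is the identity. Put $\tilde z=(1,z)$ and
$$\Gamma(\mu)=\max_{\|M\|_F=1}\operatorname{Var}_\mu(\tilde z^\top M\tilde z).$$
This affine invariant is the top eigenvalue of the covariance matrix of $\tilde z\otimes\tilde z$. Taking $M$ of rank one gives
$$E_\mu h^4\le(\Gamma(\mu)+1)(E_\mu h^2)^2\quad\text{for every affine }h.\tag{2}$$

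If $\mu$ is log-concave, then $\Gamma(\mu)\le\kappa+2$. Indeed, take $M$ symmetric and write the quadratic as $M_{00}+2m\cdot z+z^\top M'z$. Its standard deviation is at most $2\|m\|+\sqrt\kappa\|M'\|_F\le\sqrt{\kappa+2}\,\|M\|_F$.

## 3 An Algorithm

Given $\varepsilon,\delta\in(0,1/2)$, set
$$\Lambda=32(\kappa+3)+1,\qquad s=\frac1{4\sqrt\Lambda},\qquad\gamma=10^{-7}s^3,$$
$$T=\lceil1/\varepsilon\rceil,\qquad k=\lceil3\cdot10^4\ln(1/\varepsilon)\rceil,\qquad\lambda=\varepsilon2^{-k}.$$
The *grid* is $\{0,1/T,\dots,1\}$, and the *thresholds* are its $T$ midpoints. Each threshold $t$ defines a weighted classification problem, in which predicting 0 costs $a$ and predicting 1 costs $b$:

| Loss | $a$ | $b$ |
|---|---|---|
| quantile | $qI(y>t)$ | $(1-q)I(y<t)$ |
| squared | $(y-t)_+$ | $(t-y)_+$ |

Each tree node is an intersection of halfspaces, called its *cell*. Let $K$ be the set of examples in the cell. While a node is under discussion, $E$ and $P$ refer to the uniform distribution on $K$. We put $\alpha=Ea$ and $\beta=Eb$. For $g\in\{a,b\}$, let $P_g(A)=E[g;A]/Eg$.

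---

**Algorithm 1** Train (sample of size $n$)

1. Round every label to the nearest grid point.
2. For each threshold $t$:
   - (a) Grow a tree by applying Algorithm 2 recursively from the root.
   - (b) Label each leaf 1 if $\alpha\ge\beta$, and 0 otherwise (arbitrarily if it is empty). Call this classifier $c_t$.
   - (c) Let $\varphi_t$ be the fraction of the sample lying in failed leaves.
3. Return $Q=\frac1T\sum_tc_t$ and $\varphi=\frac1T\sum_t\varphi_t$.

---

Algorithm 2 uses two subroutines.

**Trimming.** Start with weights $\omega\equiv1$ on $K$. Let $\mu$ denote the distribution on $K$ proportional to the current weights. Repeat the following steps.

- If $E\omega<1/2$ or $\mu$ has singular covariance, fail.
- If $\Gamma(\mu)\le\Lambda-1$, return $\omega$ and the coordinates $z$ that whiten $\mu$.
- Otherwise, let $p$ be a quadratic attaining $\Gamma(\mu)$, shifted so that $E_\mu p=0$. Multiply each positive weight $\omega_i$ by $1-p(x_i)^2/\max_{j:\omega_j>0}p(x_j)^2$.

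Each update sets some weight to zero, so there are at most $n$ updates.

**Centering.** For $g\in\{a,b\}$, put $\hat g=g/Eg$ and $\bar g=\omega\min(\hat g,1)$. Call a function $\rho$ on $K$ *feasible* if $0\le\rho\le10\hat g$ and $E\rho=1$. Over feasible $\rho$, minimize the convex function
$$J(\rho)=\frac{\|E\rho zz^\top\|_{\rm op}}{400}+\frac{\|E(\rho+\bar g/100)z\|}{\gamma}$$
to additive error $1/4$. If the solution has $J(\rho)\le2$, call it a *witness* for $g$.

Otherwise $\min J>7/4$. Now $J(\rho)$ is the maximum of
$$E\big[\rho\,z^\top Mz+(\rho+\bar g/100)\,u\cdot z\big]\tag{3}$$
over $M\succeq0$ with $\operatorname{tr}M\le1/400$ and $\|u\|\le1/\gamma$. By the minimax theorem, solving the dual program to error $1/4$ gives a pair $(M,u)$ for which (3) exceeds 1 for every feasible $\rho$.

---

**Algorithm 2** Node (examples $K$)

1. If the depth is $k$, or $|K|<\lambda n$, or $\alpha\beta=0$, make a leaf.
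2. Trim. If trimming fails, make a *failed* leaf.
3. Run centering for $a$ and for $b$. If both have witnesses, make a *certified* leaf.
4. Otherwise take a weight $g$ for which no witness was found, and its pair $(M,u)$. Let $e=u/\|u\|$, or any unit vector if $u=0$. The candidate cuts are
   - $\{e\cdot z\le-0.01\}$, and
   - $\{\xi\cdot z>1/2\}$, for each of $\lceil100\ln(T2^k/\delta)\rceil$ independent draws $\xi\sim N(0,M)$.
5. Split on a candidate $H$ with $|P_g(H)-P(H)|\ge0.01$. If there is none, make a *failed* leaf.

---

The essential idea is that a witness places a substantial part of one class around the center of the cell, however rare that class is. A monotone function of one direction cannot separate two such classes without paying for it. The term $\bar g$ prevents a witness from hiding on the decision boundary, so no small-ball estimate has to be verified.

Since $2^k$ is polynomial in $1/\varepsilon$, the running time is polynomial.

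## 4 Analysis

Lemmas 1–3 hold for every sample and show that the certificate is valid. Lemmas 4–6 show that it is small on nearly log-concave data. Until the proof of Theorem 1, labels lie on the grid.

**Lemma 1** *(Averaging) For every example,*
$$\ell(y,Q(x))\le\frac2T\sum_t\big[a(1-c_t(x))+b\,c_t(x)\big].$$

*Proof:* Suppose $Q(x)=y+j/T$ with $j\ge0$; the other case is symmetric. Exactly $Ty$ thresholds lie below $y$, so at least $j$ thresholds above $y$ have $c_t(x)=1$. For the quantile loss, each costs $1-q$. For the squared loss, their total cost is at least $(1+3+\dots+(2j-1))/(2T)=j^2/(2T)$. ∎

Fix $f\in\mathcal F$ whose link takes values on the grid. Define its *charge* at threshold $t$ by
$$\chi_t=\begin{cases}aI(f<t)+bI(f>t)&\text{for the quantile loss,}\\|y-f|\;I(|y-t|\le2|y-f|)&\text{for the squared loss.}\end{cases}$$
Exactly $T|y-f|$ thresholds lie between $y$ and $f$, and at most $4T|y-f|$ lie within $2|y-f|$ of $y$. So in both cases
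$$\frac1T\sum_t\chi_t\le4\,\ell(y,f).\tag{4}$$

**Lemma 2** *(Leaf Certificate) At every certified leaf,* $E\chi_t\ge\gamma^2\min(\alpha,\beta)$.

*Proof:* After reparametrizing the link, $f=\sigma(\zeta)$ with $\zeta=v\cdot z$ for some unit vector $v$. Replacing $(y,f,t,q,\zeta)$ by $(1-y,1-f,1-t,1-q,-\zeta)$ exchanges $a$ and $b$. We may therefore assume that $\sigma(0)>t$. Let
$$U=\{\zeta\ge0\},\qquad W=\{\zeta\le-s\}.$$

Under $\mu$, the variable $\zeta$ has mean 0 and variance 1, and its fourth moment is at most $\Lambda$ by (2). Hölder's inequality gives $E_\mu|\zeta|\ge\Lambda^{-1/2}=4s$. Hence $2s\le E_\mu(-\zeta)_+\le s+\sqrt{\mu(W)}$. Since $E\omega\ge1/2$,
$$E[\omega;W]\ge s^2/2.\tag{5}$$

On $U$ we have $f>t$, so $\chi_t\ge b$ for either loss. If $P_b(U)\ge\gamma^2$, we are done. Assume from now on that $P_b(U)<\gamma^2$.

Let $\rho$ be the witness for $b$, and put $\psi=\rho+\bar b/100$. Then $0\le\psi\le11\hat b$, $E\psi\zeta^2\le801$ and $|E\psi\zeta|\le2\gamma$. By Cauchy–Schwarz,
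$$s\,E[\psi;W]\le E\psi(-\zeta)_+\le E\psi\zeta_++2\gamma\le\sqrt{801\cdot11\,P_b(U)}+2\gamma\le100\gamma.$$
Thus $E[\psi;W]\le10^{-5}s^2$, which implies
$$E[\rho;W^c]\ge1/2,\qquad E[\bar b;W]\le s^2/1000.\tag{6}$$

*Quantile loss.* If $\sigma(-s)>t$, then $f>t$ on $W^c$. Since $b\ge\beta\rho/10$, (6) gives $E\chi_t\ge\beta/20$.

Otherwise $f<t$ on $W$. For this loss $\bar b=\omega I(y<t)$, so (5) and (6) give $P(W,\,y>t)\ge s^2/4$. Hence $E\chi_t\ge qs^2/4\ge\alpha s^2/4$.

*Squared loss.* Suppose first that $\sigma(-s)\ge t-\beta/80$. Let $A=W^c\cap\{b\ge\beta/40\}$. Wherever $b<\beta/40$ we have $\rho\le1/4$. So (6) gives $E[\rho;A]\ge1/4$, and therefore $E[b;A]\ge\beta/40$. On $A$,
$$f-y\ge b-\beta/80\ge b/2=|y-t|/2.$$
Thus $\chi_t\ge b/2$ on $A$, and $E\chi_t\ge\beta/80$.

Suppose instead that $\sigma(-s)<t-\beta/80$. Let $A=W\cap\{b<\beta/160\}$. On $W\setminus A$ we have $\omega\le160\bar b$, so (5) and (6) give $P(A)\ge s^2/4$. On $A$, both $y>t-\beta/160$ and $f<t-\beta/80$ hold. Hence $y-f\ge\max(\beta/160,|y-t|)$ there, and $E\chi_t\ge\beta s^2/640$.

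Each of the four bounds is at least $\gamma^2\min(\alpha,\beta)$. ∎

Let $\hat L$ denote average loss on the sample.

**Lemma 3** *(Empirical Soundness) For every sample, every run of the algorithm, and every $f\in\mathcal F$ with a grid-valued link,*
$$\hat L(Q)\le8\gamma^{-2}\hat L(f)+2\varphi+4\varepsilon.$$

*Proof:* Fix $t$. The average cost of $c_t$ is the sum over leaves of $(|K|/n)\min(\alpha,\beta)$. Failed leaves contribute at most $\varphi_t$. Leaves with $|K|<\lambda n$ contribute at most $2^k\lambda=\varepsilon$, and leaves with $\alpha\beta=0$ contribute nothing. By Lemma 2, certified leaves contribute at most $\gamma^{-2}$ times the sample average of $\chi_t$.

For the leaves at depth $k$, use the potential
$$\Phi(K)=\frac1n\Big(|K|\cdot\sum_{i\in K}a_i\cdot\sum_{i\in K}b_i\Big)^{1/3}.$$
Since $a,b\le1$, this bounds the contribution of a leaf, and it is at most 1 at the root. At a split, let $p_j,r_j,r'_j$ be the shares of child $j$ in the number of examples, in the weight $g$, and in the other weight. By Hölder's inequality and the usual comparison of Hellinger affinity with total variation,
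$$\sum_{j=1}^2(p_jr_jr'_j)^{1/3}\le\Big(\sum_{j=1}^2\sqrt{p_jr_j}\Big)^{2/3}\le\big(1-(p_1-r_1)^2\big)^{1/3}\le(1-10^{-4})^{1/3}.$$
The total potential at depth $k$ is therefore at most $(1-10^{-4})^{k/3}\le\varepsilon$. Now average over $t$, and apply Lemma 1 and (4). ∎

We turn to the size of $\varphi$. Call a distribution $\nu$ *regular* if its covariance is nonsingular, $\Gamma(\nu)\le\kappa+3$, and
$$\nu\big(h\le E_\nu h-0.02\,\mathrm{sd}_\nu h\big)\ge0.34\quad\text{for every affine }h.\tag{7}$$

**Lemma 4** *(Regular Cells) Let $x'_1,\dots,x'_n$ be independent draws from a log-concave density, where $n$ is a sufficiently large polynomial in $d$, $k$, $1/\lambda$ and $\log(1/\delta)$. With probability at least $1-\delta$, whenever an intersection of at most $k$ halfspaces contains at least $\lambda n/2$ of the points, the uniform distribution on those points is regular.*

*Proof:* The claim is affine invariant, so assume that the density is isotropic. Except with probability $\delta/2$, all the points lie in the ball of radius $r=\sqrt d\,(1+\ln(2n/\delta))$. Given this, they are independent draws from the distribution $\pi$ obtained by conditioning on the ball. This distribution is log-concave, and its one-dimensional marginals have density at most 2.

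Intersections of $k+1$ halfspaces have VC dimension $O(dk\log k)$. Apply the VC inequality to this class, weighted by each monomial $m$ of degree at most four. Except with probability $\delta/2$, for all such monomials and all such intersections $R$, the sample mean of $mI(R)$ is within
$$\Delta=O\Big(r^4\sqrt{(dk\log k+\log(d/\delta))/n}\Big)$$
of its expectation under $\pi$.

Let $R$ be as in the statement, and let $\nu$ be the uniform distribution on its sample points. If $\Delta\le\lambda/4$, then $\pi(R)\ge\lambda/4$. The conditional distribution $\pi_R$ then has marginal densities at most $8/\lambda$, so its variance in every direction is $\Omega(\lambda^2)$. Since $\pi_R$ is log-concave, $\Gamma(\pi_R)\le\kappa+2$ and
$$\pi_R\big(h\le E_{\pi_R}h-0.021\,\mathrm{sd}_{\pi_R}h\big)\ge\exp(-1)-0.021>0.346.$$

The moments of $\nu$ and $\pi_R$ up to order four differ by $O(r^4\Delta/\lambda)$. Their halfspace probabilities differ by $O(\Delta/\lambda)$. By the variance bound, whitening magnifies moment errors by at most $\mathrm{poly}(d,r,1/\lambda)$. For polynomially large $n$, the errors fit within the slack in the definition of regularity. ∎

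The next lemma is standard in robust estimation.

**Lemma 5** *(Stability) If $\mu$ and $\nu$ are within total variation distance $\theta\le1/2$, then for every function $p$,*
$$|E_\mu p-E_\nu p|\le2\sqrt\theta\,(\mathrm{sd}_\mu p+\mathrm{sd}_\nu p),\qquad E_\mu p^2\ge E_\nu p^2-\sqrt{\theta E_\nu p^4}.$$

*Proof:* Let $m=\min(\mu,\nu)$, a measure of mass at least $1-\theta$. Cauchy–Schwarz on $\mu-m$ gives $|\int(p-E_\mu p)\,dm|\le\sqrt\theta\,\mathrm{sd}_\mu p$, and likewise for $\nu$. Subtracting proves the first claim. The second follows from $\int p^2\,d(\nu-m)\le\sqrt{\theta E_\nu p^4}$. ∎

**Lemma 6** *(Few Failures) Suppose that $x'_1,\dots,x'_n$ satisfy the conclusion of Lemma 4. Suppose that the input features satisfy $x_i=x'_i$ outside a set $B$ of indices. Let $\tau=10^{-6}/\Lambda$. Whatever the labels, with probability at least $1-\delta$ the algorithm returns $\varphi\le2|B|/(\tau n)$.*

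*Proof:* Call a node with cell $R$ *dirty* if
$$\#\{i\in B:x_i\in R\}+\#\{i\in B:x'_i\in R\}>\tau|K|.$$
The leaves of one tree have disjoint cells, so its dirty leaves hold at most $2|B|/\tau$ examples. It suffices to show that, with probability at least $1-\delta$, only dirty nodes fail.

Consider a node that reaches step 2 and is not dirty. Let $G=\{i:x'_i\in R\}$, and let $\nu$ be uniform on the points $x'_i$ with $i\in G$. We have $(1-\tau)|K|\le|G|\le(1+\tau)|K|$, so $\nu$ is regular.

*Trimming succeeds.* We show by induction that the weight removed from $K\setminus B$ never exceeds the weight removed from $K\cap B$. While this holds, $K\setminus B$ retains weight at least $(1-2\tau)|K|$. So $E\omega\ge1/2$, and $\mu$ and $\nu$ share mass at least $(1-2\tau)/(1+\tau)$. They are therefore within total variation distance $3\tau$. By Lemma 5 and (2),
$$E_\mu h^2\ge\tfrac12E_\nu h^2\quad\text{for every affine }h.\tag{8}$$
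In particular, $\mu$ has nonsingular covariance.

Suppose an update is made, and put $V=E_\mu p^2=\Gamma(\mu)>32(\kappa+3)$. The whitened coordinates of the two distributions are related by $\tilde z_\mu=A\tilde z_\nu$, and (8) says that $\|A\|_{\rm op}^2\le2$. Changing coordinates thus at most doubles the Frobenius norm of a quadratic form, so
$$\operatorname{Var}_\nu p\le4(\kappa+3)\le V/8.$$
Lemma 5 gives $(E_\nu p)^2\le48\tau V\le V/8$. Consequently,
$$\sum_{i\in K\setminus B}\omega_ip(x_i)^2\le\frac{|G|V}4\le\frac V2\sum_{i\in K}\omega_i=\frac12\sum_{i\in K}\omega_ip(x_i)^2.$$
The update removes weight in proportion to $\omega_ip(x_i)^2$, so the induction continues. Trimming therefore never fails.

*Every direction has a large lower tail.* At the end of trimming, let $\zeta=e\cdot z$ for a unit vector $e$. By (8), $E_\nu\zeta^2\le2$, so Lemma 5 gives $|E_\nu\zeta|\le0.001$. Since $E_\mu\zeta^4\le\Lambda$, Lemma 5 with the roles exchanged gives $E_\nu\zeta^2\ge0.99$. Hence $\mathrm{sd}_\nu\zeta\ge0.9$, and (7) yields $\nu(\zeta\le-0.01)\ge0.34$. The distribution $P$ is the initial value of $\mu$, so it too is within $3\tau$ of $\nu$. Thus
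$$P(e\cdot z\le-0.01)\ge0.33.\tag{9}$$

*A cut is found.* Suppose the algorithm reaches step 4, with $g$, $M$, $u$ and $e$ as defined there. Let
$$S=\{e\cdot z\le-0.01,\ z^\top Mz\le1\}.$$
If $P_g(S)\ge0.1$, then $\rho=\hat gI(S)/P_g(S)$ is feasible. Since $|E\bar g\,e\cdot z|\le E_\mu|e\cdot z|\le1$, this $\rho$ makes (3) at most $1+\|u\|(-0.01+0.01)=1$. That contradicts the choice of $(M,u)$. So $P_g(S)<0.1$.

If $P_g(e\cdot z\le-0.01)\le0.2$, the first candidate succeeds by (9). Otherwise $P_g(z^\top Mz>1)\ge0.1$. Let $H=\{\xi\cdot z>1/2\}$ with $\xi\sim N(0,M)$. A point with $z^\top Mz>1$ lies in $H$ with probability at least $0.3$, so $E_\xi P_g(H)\ge0.03$. On the other hand, symmetry of $\xi$ and Markov's inequality give
$$E_\xi P(H)\le E_\xi\,\mu(H)+6\tau\le2\operatorname{tr}M+6\tau\le0.01.$$
Thus $P_g(H)-P(H)$ has mean at least $0.02$. It is at most 1, so it is at least $0.01$ with probability at least $0.01$.

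All the draws at this node fail with probability at most $\delta/(T2^k)$. At most $T2^k$ nodes reach step 4, and a union bound finishes the proof. ∎

**Theorem 1** *(Certified Single-Index Regression) There is a factor $C=O(\kappa^3)$, independent of $q$, with the following property. Given $\mathrm{poly}(d,\kappa/\varepsilon,\log(1/\delta))$ examples from an arbitrary distribution $D$, Algorithm 1, with suitably rescaled accuracy parameters, runs in polynomial time and returns $(Q,\varphi)$ such that, with probability at least $1-\delta$,*
$$L(Q)\le C\,\mathrm{opt}+2\varphi+\varepsilon\qquad\text{and}\qquad\varphi\le C\,\eta(D)+\varepsilon.$$

*Proof:* Choose $f\in\mathcal F$ with $L(f)\le\mathrm{opt}+\varepsilon$, and round its link to the grid. The link remains nondecreasing. Both losses are 2-Lipschitz in each argument, so rounding the link and the labels changes any loss by $O(\varepsilon)$. By Hoeffding's inequality, $\hat L(f)\le\mathrm{opt}+O(\varepsilon)$ with probability at least $1-\delta$.

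The output is an average of $T$ halfspace trees of depth at most $k$. Such averages have at most $n^{O(dT2^k)}$ restrictions to any $2n$ points. By symmetrization, for polynomially large $n$, all of them satisfy $L\le\hat L+O(\varepsilon)$ with probability at least $1-\delta$. Lemma 3 now gives
$$L(Q)\le8\gamma^{-2}\mathrm{opt}+2\varphi+O(\gamma^{-2}\varepsilon).$$

Next choose a log-concave distribution within $\eta(D)+\varepsilon$ of the marginal, and couple each $x_i$ optimally with a draw $x'_i$ from it. With probability at least $1-\delta$, at most $(\eta(D)+2\varepsilon)n$ pairs differ. Except with further probability $2\delta$, Lemmas 4 and 6 give $\varphi\le2(\eta(D)+2\varepsilon)/\tau$.

Finally, $\gamma^{-2}=O(\kappa^3)$ and $\tau^{-1}=O(\kappa)$. Dividing $\varepsilon$ by $O(\kappa^3)$ and $\delta$ by 5 completes the proof. ∎

We now take $\kappa=8$.

**Corollary 1** *(Tolerant Tester-Learner) For every given $\eta_0\ge0$, there is a polynomial-time algorithm that accepts with probability at least $1-\delta$ whenever $\eta(D)\le\eta_0$. For every $D$, except with probability $\delta$, it either rejects or returns a predictor with loss $O(\mathrm{opt}+\eta_0)+\varepsilon$. The same holds for binary labels and zero-one loss, with opt the error of the best halfspace of arbitrary bias.*

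*Proof:* Accept when $\varphi\le C\eta_0+\varepsilon$, apply Theorem 1, and rescale $\varepsilon$. For binary labels, use $q=1/2$ and predict $I(Q>1/2)$. This classifier has error at most $2E_D|y-Q|=4L(Q)$. Every halfspace indicator belongs to $\mathcal F$, and its loss is half its error. ∎

The case $\eta_0=0$ answers the two questions of [7].

**Corollary 2** *(Adaptive Corruption) Let $D$ have a marginal with a log-concave density. Suppose that an adversary inspects the sample and replaces any $\eta$ fraction of the examples, features included. Without knowing $\eta$, Algorithm 1 achieves $L(Q)\le O(\mathrm{opt}+\eta)+\varepsilon$ with probability at least $1-\delta$.*

*Proof:* Apply Lemma 4 and the two concentration bounds for the loss to the original sample. Apply Lemmas 3 and 6 to the corrupted sample. The empirical losses of any predictor on the two samples differ by at most $\eta$. ∎

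**The Gaussian case without (1).** For exactly Gaussian marginals, a direct test can replace trimming. Set $\omega\equiv1$ and whiten, failing if the covariance is singular. Let $Z$ be the span, in whitened coordinates, of the normals of the at most $k$ cuts defining the cell. Let $\Lambda_0$ be an absolute bound on the fourth moment of a one-dimensional isotropic log-concave variable [20]. Fail unless both of the following hold:

- $E(v\cdot z)^4\le\Lambda_0+1$ for every $v$ in a $1/2$-net of the unit sphere of $Z$;
- $\operatorname{Var}(z^\top Mz)\le3\|M\|_F^2$ for every symmetric $M$ supported on $Z^\perp$.

The net has $2^{O(k)}$ points and the second condition is an eigenvalue bound, so the test takes polynomial time. If it passes, the triangle inequality in $L_4$ bounds $E(v\cdot z)^4$ by $(2(\Lambda_0+1)^{1/4}+\sqrt2)^4$ for every unit $v$. Take this number as $\Lambda$. Lemmas 2 and 3 then hold unchanged.

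A Gaussian conditioned on the cell and then whitened is the product of a log-concave distribution on $Z$ and a standard Gaussian on $Z^\perp$. It satisfies the two conditions with the smaller constants $\Lambda_0$ and 2. The proof of Lemma 4 transfers these conditions and (7) to the sample; its truncation to a ball changes each unconditional moment by only $O(n^{-1/2})$. The last two steps of Lemma 6 then apply with $\mu=\nu=P$, and give $\varphi=0$ with high probability. So the constant-factor Gaussian tester-learner depends on neither [15] nor [19].

## 5 Related Work

Testable learning was introduced by Rubinfeld and Vasilyan [21]. Their algorithm and the moment-matching method of Gollakota, Klivans and Kothari [12] reach $\mathrm{opt}+\varepsilon$ for Gaussian halfspaces in time $d^{\mathrm{poly}(1/\varepsilon)}$. Goel et al. [11] made such guarantees tolerant. The fully polynomial constant-factor results [6, 13] concern halfspaces through the origin. The tester of [13] accepts a whole family of marginals by certifying fourth moments, using work of Kothari and Steinhardt [16], and our use of $\Gamma$ follows that idea. The closest earlier result is the $\tilde O(\sqrt{\mathrm{opt}})$ bound of [7]. That algorithm returns a halfspace, whereas ours returns an average of trees.

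Without testing, constant factors are known for origin-centered halfspaces under isotropic log-concave marginals [1]. Diakonikolas, Kane and Stewart [10] handle general halfspaces and corrupted features, with linear error for Gaussians and square-root-type error for log-concave marginals. Zheng [23] recently gave a proper constant-factor learner for general halfspaces under log-concave marginals with label noise. Wang et al. [22] gave a proper constant-factor learner for monotone single-index models under the Gaussian. Recent work on multi-index models uses weak partial learners [8] and partitions of the feature space [4]. To our knowledge, none of these provides a polynomial-time constant-factor guarantee for our class that remains valid when the distributional assumption fails.

Several ingredients are borrowed. Averaging weighted threshold classifiers is the Quanting reduction of Langford, Oliveira and Zadrozny [17], and Lemma 1 uses the rearrangement argument of that paper and of Probing [18]. The potential in Lemma 3 is a three-measure version of the splitting criterion of Kearns and Mansour [14]. Trimming is the filtering method of Diakonikolas et al. [5]. Primal–dual programs that reweight a sample to control its second moments come from robust mean estimation, for example [2]. The main new ingredient is the leaf certificate of Lemma 2, together with the fact that its absence yields a cut.

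## 6 Conclusion

We have shown that a constant-factor guarantee for monotone single-index regression can be certified from the sample in polynomial time. The certificate is valid for every distribution, and it degrades linearly with the distance of the features from log-concavity. The predictor is improper, and both the approximation factor and the exponent of $1/\varepsilon$ in our analysis are very large. We leave open a proper tester-learner with the same guarantee, and a version with practical constants.
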